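\documentclass[a4paper,preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}
\biboptions{square}

\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\tv}{d_{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{frontmatter}
\title{Screening convex models of regular independent inputs by first-order $\ell_1$-based kernel indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
First-order sensitivity indices are cheap to estimate, but an input with a small first-order index can still govern a model through interactions. We rule this out for the $\ell_1$-based kernel indices of integrable convex models. The inputs are independent, have finite means and satisfy a regularity condition that covers log-concave, lognormal, Student and Pareto distributions. The normalized total effect of any group of inputs is then at most a constant times the square root of the sum of their normalized first-order effects. The exponent is optimal. The constant depends only on the regularity of the marginal distributions, and not on the number of inputs or on the model. For a behavior defined by a convex weight function, however rare, the one-dimensional marginals of the target inputs therefore control the error made by discarding a group of inputs. We prove two converse results. Among kernels $\phi(y)\phi(y')$ with $\phi$ even, convex and vanishing only at zero, such screening is valid exactly for those comparable to the $\ell_1$-based kernel; it fails for Sobol' indices. Among non-negative $C^2$ membership functions of a convex output, it is valid exactly for the convex non-decreasing ones. For outputs with finite variance, we obtain a screening rule whose sample size grows logarithmically with the number of inputs.
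\end{abstract}
\end{frontmatter}

\section{Introduction}
Computer models used for decision support often have hundreds of uncertain inputs, and a first task of sensitivity analysis is to find those that can be fixed. This screening step normally relies on total indices (\cite{sobol93,saltelli08}), on Morris' elementary effects (\cite{morris91}) or on derivatives (\cite{sobol09,lamboni13}). Their standard computation needs gradients or model runs dedicated to each input. First-order indices, in contrast, can all be estimated from one random sample. They are not accepted for screening because they ignore interactions. The same objection applies to regional sensitivity analysis (\cite{spear80}), which studies a model behavior by comparing the marginal distribution of each input within the behavior with its initial distribution.

Lamboni (\cite{lamboni23}) described model behaviors by weight functions and introduced kernel-based sensitivity indices. He linked the $\ell_1$-based kernel to Morris-type screening measures. In both of his test cases, the first-order and total $\ell_1$-based indices agree up to simulation error, whereas the quadratic ones do not. Exact agreement is due to a product structure of those examples, but it suggests a general question. For which models, kernels and behaviors does a small first-order index force a small total index?

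Convex models are a natural class to examine. They include optimal costs of linear programs with uncertain demands, completion times of project networks, norms of linear responses, and the excess of any of these over a threshold. Xu, Chen and Lafferty (\cite{xu16}) proved, for smooth convex functions on a cube and suitable input densities, that an input with no additive component has no effect at all. To screen with estimated indices, one needs a quantitative form of this fact that does not deteriorate with the number of inputs or with the rarity of the behavior.

We prove such a bound. Let $s_j$ and $t_u$ be the square roots of the first-order and total $\ell_1$-based indices of an input $X_j$ and of a group $\bo X_u$. For integrable convex models of independent inputs with finite means and regular densities (Definition \ref{def:reg}), we obtain
$$
t_u \leq C' \Big(\sum_{j\in u} s_j\Big)^{1/2} ,
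$$
where $C'$ depends only on the regularity of the marginal densities. No Lipschitz bound or higher moment of the model is required, and the inputs may be multimodal or heavy-tailed. We then determine, within two natural families, all the kernels and all the membership functions for which first-order screening of convex models is valid. In particular, no bound of this kind holds for Sobol' indices, even with two uniform inputs.

Section \ref{sec:dist} specifies the input distributions and the models. Section \ref{sec:main} states the bound, its consequence for model behaviors and the two converse results, and relates them to earlier work. Section \ref{sec:est} gives the screening rule. Analytical test cases are treated in Section \ref{sec:test}, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section*{General notations}
The vector $\bo X=(X_1,\ldots,X_d)$ has distribution $F$ and marginals $F_j$, and $\bo X'$ is an independent copy of it. A distribution is identified with its CDF. For $u\subseteq\{1,\ldots,d\}$, the complement is $\sim\! u$, and $\bo X_u$ has distribution $F_u$. We write $\esp$ for the expectation, $\var$ for the variance and $\tv(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $C,c$ denote positive universal constants that may change from line to line. A function is called \emph{smooth} if it is $C^2$ on the whole space, with bounded first and second derivatives.

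\section{Input distributions and model behaviors}\label{sec:dist}
This section introduces our two assumptions.

\subsection{Regular input distributions}
We require each input to be a mixture of log-concave distributions in which the mixing label leaves a fixed share of every variance unexplained.

\begin{defi}\label{def:reg}
Let $0<\gamma\leq 1$. A density $\rho$ on $\R$ is $\gamma$-regular if there are random variables $X\sim\rho$ and $L$ (the label) such that

(i) given $L$, the distribution of $X$ is a point mass or has a log-concave density;

(ii) $\esp[\var(h(X)\,|\,L)]\geq\gamma\,\var(h(X))$ whenever $\esp[h(X)^2]<\infty$.
\end{defi}

\begin{prop}\label{prop:reg}
(i) Log-concave densities are $1$-regular.

(ii) If $\rho_0$ is $\gamma$-regular and $\rho$ is a density with $a\rho_0\leq\rho\leq b\rho_0$, where $a,b>0$, then $\rho$ is $(a\gamma/b)$-regular.

(iii) Let $\rho$ be positive and locally Lipschitz on an open interval and zero elsewhere, with CDF $F$. If
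\begin{equation}\label{eq:cr}
\Gamma:=\operatorname{ess\,sup}\ F(1-F)\,|\rho'|/\rho^2<\infty ,
\end{equation}
then $\rho$ is $c(1+\Gamma)^{-2}$-regular.
\end{prop}
\begin{proof} See Appendix \ref{app:reg}. \end{proof}

Condition (\ref{eq:cr}) is the Cs\"org\H{o}--R\'ev\'esz condition from the theory of quantile processes (\cite{csorgo78}). It holds for the lognormal, Student, Pareto, Weibull, gamma and beta distributions with any parameters, and for finite mixtures of normal distributions. We assume that

\medskip
(A1): the inputs are independent and have finite means and $\gamma$-regular densities.

\subsection{Convex models and weight functions}
Let $\mathcal X$ be the product of the smallest open intervals carrying the inputs. For a model $f:\mathcal X\to\R^n$, we assume that

\medskip
(A2): $f(\bo X)$ is integrable and not constant, and each component of $f$ is convex or concave.
\medskip

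As in \cite{lamboni23}, a behavior is given by a weight function $w\geq0$ with $0<\esp[w(\bo X)]<\infty$. The target inputs have the distribution $dF^w=w\,dF/\esp[w(\bo X)]$. Typically, $w=m\circ f$ for a scalar model $f$ and a membership function $m$. This weight is convex when $f$ is convex and $m$ is convex and non-decreasing. Examples are the exceedance weights $(f-y_0)_+^p$ with $p\geq1$ and the exponential weights $e^{\lambda f}$ with $\lambda>0$. They describe increasingly rare critical behaviors as $y_0$ or $\lambda$ grows.

\section{Bounding total effects by first-order effects}\label{sec:main}
We recall the indices, state the main bound and then determine its limits.

\subsection{Sensitivity functionals and indices}
For independent inputs, the sensitivity functionals of \cite{lamboni23} are
\begin{align*}
f^c&=f(\bo X)-\esp f(\bo X), & f_u^{fo}&=\esp[f^c\,|\,\bo X_u],\\
f_u^{tot}&=f(\bo X)-\esp[f(\bo X)\,|\,\bo X_{\sim u}], & f_u^*&=f(\bo X)-f(\bo X'_u,\bo X_{\sim u}).
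\end{align*}
For a kernel $k(\bo y,\bo y')=\phi(\bo y)\phi(\bo y')$ with $\phi\geq0$, the first-order and total indices are given by
$$
\sqrt{S_u^k}=\frac{\esp\,\phi(f_u^{fo})}{\esp\,\phi(f^c)},\qquad
\sqrt{S_{T_u}^k}=\frac{\esp\,\phi(f_u^{tot})}{\esp\,\phi(f^c)} .
$$
These ratios are Sobol' indices when $\phi(y)=y^2$. For the $\ell_1$-based kernel, $\phi=\|\cdot\|_1$, we set
$$
D=\esp\|f^c\|_1,\qquad D_u=\esp\|f_u^{fo}\|_1,\qquad D_u^{tot}=\esp\|f_u^{tot}\|_1 ,
$$
and we call $s_u=D_u/D$ and $t_u=D_u^{tot}/D$ the normalized effects. The Morris-type measure $\mu_u^*=\esp\|f_u^*\|_1$ is the mean error caused by fixing $\bo X_u$ at a random value. Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:easy}
s_u\leq1,\qquad s_u\leq t_u\leq\mu_u^*/D\leq2t_u .
\end{equation}

\subsection{The dimension-free bound}
\begin{theorem}\label{theo:main}
Assume (A1)-(A2). For every non-empty $u\subseteq\{1,\ldots,d\}$,
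\begin{equation}\label{eq:sub}
s_u\leq C\gamma^{-4}\sum_{j\in u}s_j ,
\end{equation}
\begin{equation}\label{eq:main}
t_u\leq C\gamma^{-2}\Big(\sum_{j\in u}s_j\Big)^{1/2} .
\end{equation}
For a single input,
\begin{equation}\label{eq:single}
s_j\leq t_j\leq s_j+32\gamma^{-2}\sqrt{s_j}\, .
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

By (\ref{eq:easy}) and (\ref{eq:main}), all the inputs of a group can be fixed simultaneously when their first-order effects have a small sum. Taking all the inputs in (\ref{eq:sub}) gives $\sum_js_j\geq c\gamma^4$, so a convex model cannot consist almost entirely of interactions. The theorem also applies to target outputs when $w$ is a product of univariate weights and the target inputs satisfy (A1).

The proof has two main ingredients. The first says that the slope of a convex model in one direction cannot depend much on the other inputs, however numerous, unless the model is curved on average in that same direction.

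\begin{prop}\label{prop:slope}
Let $f(\bo x,\bo z)$ be real-valued, smooth and convex. Fix $\bo x$, a real $y$ and a vector $\bo a$, and write $\partial_{\bo a}=\bo a\cdot\nabla_{\bo x}$. If $\bo Z$ satisfies (A1), then
$$
\esp\big|\partial_{\bo a}f(\bo x,\bo Z)-\esp\,\partial_{\bo a}f(\bo x,\bo Z)\big|
\leq\frac8\gamma\Big(\esp\,\partial^2_{\bo a}f(\bo x,\bo Z)\ \esp|f(\bo x,\bo Z)-y|\Big)^{1/2} .
$$
For an arbitrary log-concave random vector $\bo Z$, the same holds with $4$ in place of $8/\gamma$.
\end{prop}
\begin{proof} See Appendix \ref{app:slope}. \end{proof}

This controls the interaction between a group and its complement,
$$
I_u:=f^c-f_u^{fo}-f_{\sim u}^{fo}=f_u^{tot}-f_u^{fo} .
$$
The second ingredient passes from such interactions to individual inputs. It replaces the orthogonality of the ANOVA decomposition, which is not available for absolute moments, and it needs no convexity.

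\begin{lemma}\label{lem:add}
Let $f$ be a real integrable function of independent inputs with $D>0$. Suppose that, for each $j$, there are a point $x_j^0$ and functions $\alpha_j,\beta_j\geq0$ such that
$$
\esp|f(x,\bo X_{\sim j})-f(x_j^0,\bo X_{\sim j})|\leq\alpha_j(x)+\beta_j(x)\quad\text{for all }x .
$$
Then
$$
\frac D{99}\leq\frac1{8D}\sum_{j=1}^d\esp\,\alpha_j(X_j)^2+16\sum_{j=1}^d\esp\,\beta_j(X_j)+9\pi\max_u\esp|I_u| .
$$
\end{lemma}
\begin{proof} See Appendix \ref{app:add}. \end{proof}

Applied to a weight function, Theorem \ref{theo:main} gives a guarantee for regional sensitivity analysis.

\begin{coro}\label{cor:w}
Assume (A1), let $w$ be a convex weight function on $\mathcal X$, and let $\Delta_j=\sup_x|F_j^w(x)-F_j(x)|$. For every non-empty $u$,
$$
\tv(F_u^w,F_u)\leq C\gamma^{-4}\sum_{j\in u}\Delta_j,\qquad
\tv(F^w,F_u\otimes F^w_{\sim u})\leq C\gamma^{-2}\Big(\sum_{j\in u}\Delta_j\Big)^{1/2} .
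$$
\end{coro}
\begin{proof}
We may assume that $w$ is not constant and has mean one. For the model $w$, we have $D\leq2$, $D_u=2\tv(F_u^w,F_u)$ and $D_u^{tot}=2\tv(F^w,F_u\otimes F^w_{\sim u})$. By convexity, the set $\{x:\esp[w(x,\bo X_{\sim j})]<1\}$ is an interval, so $\tv(F_j^w,F_j)\leq2\Delta_j$. Now apply (\ref{eq:sub}) and (\ref{eq:main}).
\end{proof}

Thus, if the Kolmogorov distances of a group have a small sum, then within the behavior this group nearly keeps its initial joint distribution and is nearly independent of the other inputs. The rarity of the behavior does not enter the bounds.

\subsection{Kernels and behaviors that allow first-order screening}
The converse results use only a weak form of the screening property. Let $\mathcal C$ be the class of bounded convex real functions on $(0,1)^2$, with independent uniform inputs.

\begin{defi}
A kernel $k$ screens a class of functions on $(0,1)^2$ if $S_1^k\to0$ implies $S^k_{T_1}\to0$ along every sequence of non-constant functions in that class.
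\end{defi}

\begin{theorem}\label{theo:ker}
Let $\phi:\R\to\R_+$ be even, convex and zero only at $0$. The kernel $k(y,y')=\phi(y)\phi(y')$ screens $\mathcal C$ if and only if there are $a,b>0$ such that $a|y|\leq\phi(y)\leq b|y|$ for all $y$. Otherwise, there is a sequence in $\mathcal C$ with $S_1^k\to0$ and $\liminf S_{T_1}^k\geq1$.
\end{theorem}
\begin{proof} See Appendix \ref{app:ker}. \end{proof}

Among the $\ell_p$-based kernels $\phi(y)=|y|^p$ with $p\geq1$, only $p=1$ qualifies.

\begin{theorem}\label{theo:beh}
Let $m:\R\to\R_+$ be $C^2$ and not constant. The $\ell_1$-based kernel screens $\{m\circ f:f\in\mathcal C\}$ if and only if $m$ is convex and non-decreasing.
\end{theorem}
\begin{proof} See Appendix \ref{app:beh}. \end{proof}

Each theorem is therefore a dichotomy. Either screening fails with two uniform inputs, or a bound of the form (\ref{eq:main}) holds in every dimension under (A1).

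\begin{rem}
The assumptions cannot simply be dropped. Let $X_1$ be uniform on $(-1,1)$ and independent of an integrable $X_2$. If $X_2$ is centered and not constant, the separately convex model $x_1x_2$ has $s_1=0<t_1$. If $|X_2|\geq1$ and $p=P(X_2>0)\in(0,1)$, the same is true of the convex model $(x_1+x_2)_+-px_1$. Crisp membership functions also fail (see Case 1 in Appendix \ref{app:beh}).
\end{rem}

\subsection{Links with existing results}
\subsubsection{Additive faithfulness and derivative-based bounds}
The closest earlier result is the implication $s_j=0\Rightarrow t_j=0$ of \cite{xu16}, which also covers some dependent inputs. The sample bounds of that paper assume that the additive components of the relevant inputs are large enough. Theorem \ref{theo:main} derives their size from the total effects, and Theorem \ref{theo:ker} shows that this is impossible for normalized variances. Derivative-based bounds on total indices (\cite{sobol09,lamboni13,heredia24}) need no convexity, but they involve the gradient of the full model.

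\subsubsection{Convex influences and Gaussian splitting}
De, Nadimpalli and Servedio (\cite{de21}) measure the influence of a direction on a symmetric convex set in Gaussian space by a second-order Hermite coefficient. Their Poincar\'e inequality is a relative of (\ref{eq:sub}). They also ask whether directions of small influence are nearly irrelevant. That question concerns indicator functions and is not addressed here. Courtade and Fathi (\cite{courtade20}) prove a dimension-free approximate splitting of uniformly log-concave distributions in Wasserstein distance. Corollary \ref{cor:w} is a splitting in total variation, for convex weights and possibly non-Gaussian inputs.

\subsubsection{Origin of the tools}
Proposition \ref{prop:slope} resembles the Brascamp--Lieb inequality (\cite{brascamp76}), with the Hessian of the model in place of that of the potential. Its proof uses localization (\cite{lovasz93,fradelizi04}), in the spirit of Bobkov's treatment of the function $\|\bo z\|_2^2$ (\cite{bobkov07}). Transferring an inequality through a mixture that conserves variance is the principle of localization schemes (\cite{chen22}). Random splits of the inputs, used for Lemma \ref{lem:add}, are familiar from direct sum testing (\cite{david17}).

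\section{Computing the screening measures}\label{sec:est}
Convexity allows us to estimate $D_j$ without smoothing and without knowing the input distributions. Let $n=1$. For a block of $M$ independent runs $Y_i=f(\bo X_i)$, with $\bo X_i\sim F$ and sample mean $\bar Y$, consider the cumulative sum curves (see \cite{plischke12})
$$
\widehat Q_j(x)=\frac1M\sum_{i=1}^M(Y_i-\bar Y)\,\indic\{X_{i,j}\leq x\} .
$$
Take an odd number $B$ of independent blocks. Let $\widehat D_j$ and $\widehat D$ be the medians over the blocks of
$$
2\Big(\max_x\widehat Q_j(x)-\min_x\widehat Q_j(x)\Big)\qquad\text{and}\qquad\frac1M\sum_{i=1}^M|Y_i-\bar Y| ,
$$
respectively. The same $BM$ runs serve all the inputs.

\begin{theorem}\label{theo:est}
Assume (A1)-(A2), $n=1$ and $\sigma^2:=\var(f(\bo X))<\infty$. With probability at least $1-(d+1)e^{-B/8}$, the following statements hold.

(i) The errors $|\widehat D-D|$ and $|\widehat D_j-D_j|$, $j=1,\ldots,d$, are at most $80\sigma/\sqrt M$.

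(ii) Let $0<\varepsilon\leq1$, $\eta=(\gamma^2\varepsilon/33)^2$ and $M\geq(320\sigma/(\eta D))^2$. Then the set $\{j:\widehat D_j\geq\eta\widehat D/2\}$ contains every input with $t_j\geq\varepsilon$ and no input with $t_j<\eta/8$.
\end{theorem}
\begin{proof} See Appendix \ref{app:est}. \end{proof}

For fixed $\gamma$, $\sigma/D$ and confidence level, this takes $O(\varepsilon^{-4}\log(d+1))$ runs, with no sparsity assumption. A Morris design with $r$ trajectories takes $r(d+1)$ runs.

\section{Test cases}\label{sec:test}
Both test cases are analytical. The first shows that the exponent in Theorem \ref{theo:main} is optimal, and the second compares two kernels on a rare behavior.

\subsection{Quadratic ridge function (any $d$, $n=1$)}
Let $f(\bo X)=(X_1+\cdots+X_d)^2/d$ with independent standard normal inputs, and let $\theta=|u|/d$. For suitable independent standard normal variables $N_1,N_2$,
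$$
f_u^{fo}=\theta(N_1^2-1),\qquad f_u^{tot}=\theta(N_1^2-1)+2\sqrt{\theta(1-\theta)}\,N_1N_2 ,
$$
and $D=\esp|N_1^2-1|<1$. Hence $s_j=1/d$ and $s_u=\theta$. The symmetry $N_2\mapsto-N_2$ gives $D_u^{tot}\geq\frac4\pi\sqrt{\theta(1-\theta)}$. Therefore
$$
s_u=\sum_{j\in u}s_j,\qquad\text{and}\qquad t_u\geq0.9\Big(\sum_{j\in u}s_j\Big)^{1/2}\quad\text{when }|u|\leq d/2 .
$$
Both (\ref{eq:sub}) and (\ref{eq:main}) are attained up to constants.

\subsection{Rare exceedance ($d=2$, $n=1$)}\label{sec:test2}
For $0<q<1$ and independent uniform inputs on $(0,1)$, consider the convex weight
$$
w_q(\bo x)=\big(1-(x_1+x_2)/q\big)_+ .
$$
We have $\esp\,w_q=q^2/6$, $\esp\,w_q^2=q^2/12$ and $\esp[w_q|X_1]=\frac q2(1-X_1/q)_+^2$. The first-order Sobol' index of either input is
$$
\frac{3q/5-q^2/3}{1-q^2/3},
$$
and its total index is one minus this value. For small $q$, first-order Sobol' indices would discard both inputs. In contrast, $D\leq2\esp\,w_q$ and $D_1\geq2(1-q)\esp\,w_q$, so $s_1=s_2\geq1-q$. The $\ell_1$-based indices keep both inputs.

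\section{Conclusion}\label{sec:con}
For convex models of independent inputs with finite means and regular densities, first-order $\ell_1$-based indices control the total effects and the Morris-type measures of all groups of inputs. The bound is uniform in the dimension and, for convex weights, in the rarity of the behavior. Within the families of Theorems \ref{theo:ker} and \ref{theo:beh}, the kernels and the membership functions with this property are completely determined.

The constants have not been optimized, and those of the group bounds and of Theorem \ref{theo:est} are too large to serve as numerical certificates. Regularity of the inputs is sufficient, and we do not claim that it is necessary. Finally, when a weight makes the target inputs dependent, our results concern the weight and the target distribution. They do not cover the total indices that \cite{lamboni23} defines through dependency models.

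\begin{appendices}

\section{Auxiliary inequalities}\label{app:aux}
The standard logistic distribution has isoperimetric constant $1/2$. By Theorem 1.1 of \cite{bobkov97}, taking products reduces this constant by a factor of at most $2\sqrt6$. Hence, for independent standard logistic variables $\bo T=(T_1,\ldots,T_d)$ and a $C^1$ function $h$,
\begin{equation}\label{eq:bh}
\esp|h(\bo T)-\operatorname{median}h(\bo T)|\leq4\sqrt6\ \esp\|\nabla h(\bo T)\|_2 .
\end{equation}
In one dimension, Cheeger's inequality gives
\begin{equation}\label{eq:cheeger}
\var(h(T_1))\leq16\,\esp[h'(T_1)^2] .
\end{equation}

Under (A1), choose labels such that the pairs $(X_j,L_j)$ are independent. Let $\widetilde{\bo X}$ be a conditionally independent copy of $\bo X$ given $\bo L=(L_1,\ldots,L_d)$. If $X_j$ has conditional density $\rho$ and conditional CDF $G$ given $L_j$, set
$$
\delta_j=G(X_j)(1-G(X_j))/\rho(X_j) .
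$$
Set $\delta_j=0$ if the conditional distribution is a point mass.

\begin{lemma}\label{lem:aux}
Assume (A1).

(i) For measurable $h$, $\esp|h(\bo X)-h(\bo X')|\leq\gamma^{-1}\esp|h(\bo X)-h(\widetilde{\bo X})|$.

(ii) For $h$ of class $C^1$,
$$
\esp|h(\bo X)-h(\bo X')|\leq\frac{20}\gamma\,\esp\Big(\sum_j\delta_j^2\,(\partial_jh(\bo X))^2\Big)^{1/2} .
$$
If $d=1$, then $20$ can be replaced by $2$, and $\var(h(X_1))\leq16\gamma^{-1}\esp[\delta_1^2h'(X_1)^2]$ whenever $h(X_1)$ is square integrable.

(iii) For a smooth convex function $g$ on $\R$, $\esp[\delta_j^2g''(X_j)]\leq4\,\esp|g(X_j)|$.
\end{lemma}

\begin{proof}
(i) We use the tensorization of maximal correlation (\cite{witsenhausen75}). The operator $P_jh=\esp[\esp[h(X_j)|L_j]\,|\,X_j]$ on $L^2(F_j)$ is self-adjoint and positive, and it fixes the constants. By Definition \ref{def:reg}, its norm on centered functions is at most $1-\gamma$. The product $P=\bigotimes_jP_j$ preserves each ANOVA subspace, with norm at most $(1-\gamma)^{|v|}$ on the subspace indexed by $v$. Thus
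$$
\esp\,\var(h(\bo X)|\bo L)=\langle h,h-Ph\rangle\geq\gamma\,\var(h(\bo X))
$$
for $h\in L^2(F)$. This is (i) for indicator functions. Apply it to $\indic\{h>y\}$ and integrate over $y\in\R$.

(ii) Condition on $\bo L$. For the non-degenerate coordinates, the variables $T_j=\log[G(X_j)/(1-G(X_j))]$ are independent and standard logistic, and $dX_j/dT_j=\delta_j$. The first claim follows from (i), (\ref{eq:bh}) and $8\sqrt6<20$. When $d=1$, a point $x$ separates $X_1$ and $\widetilde X_1$ with conditional probability $2G(x)(1-G(x))$. Integrating against $|h'(x)|$ gives the constant $2$. The variance bound follows from (\ref{eq:cheeger}) and Definition \ref{def:reg}.

(iii) After conditioning on $L_j$, it suffices to treat a log-concave density $\rho$ with CDF $G$. Put
$$
\kappa=G(1-G),\quad K(x)=\int_{-\infty}^x\kappa,\quad\bar K(x)=\int_x^\infty\kappa,\quad A=\int_\R\kappa,\quad\omega=\frac{K\bar K}A .
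$$
Since $G$ is log-concave, $\rho/G$ is non-increasing. For $x$ inside the support, this gives
$$
(1-G(x))^2=2\int_x^\infty(1-G)\rho\leq2\,\frac{\rho(x)}{G(x)}\,\bar K(x) .
$$
Thus $\kappa^2\leq2\rho G\bar K$, and by symmetry $\kappa^2\leq2\rho(1-G)K$. Averaging these bounds with weights $K/A$ and $\bar K/A$ yields $\kappa^2\leq2\rho\omega$. Next,
$$
\omega''=\big[\kappa'(\bar K-K)-2\kappa^2\big]/A\quad\text{almost everywhere.}
$$
Since $|\kappa'|\leq\rho$, $|\bar K-K|\leq A$ and $\omega\leq A/4$, we get $|\omega''|\leq2\rho$. The functions $\omega$ and $\omega'$ are absolutely continuous and decay at least exponentially, so we can integrate by parts twice:
$$
\int g''\kappa^2/\rho\leq2\int g''\omega=2\int g\,\omega''\leq4\int|g|\rho .
$$
\end{proof}

\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}
For (i), take a constant label.

For (ii), write $\rho=a\rho_0+(\rho-a\rho_0)$ as a mixture. The label records which part is used. It also records the label of $\rho_0$ in the first case, and $X$ itself in the second. Then
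$$
\esp\,\var(h|L)\geq a\gamma\,\var_{\rho_0}(h)\geq(a\gamma/b)\,\var_\rho(h) .
$$

For (iii), let $T=\log[F(X)/(1-F(X))]$. Its logistic density $p$ satisfies $|(\log p)'|\leq1$. Condition (\ref{eq:cr}) says that $\log\rho(X)$ is a $\Gamma$-Lipschitz function of $T$. Put $\ell=1/(1+\Gamma)$ and $W=T+\ell U$, where $U$ is uniform on $(-1,1)$ and independent of $X$.

Given $W$, the density of $X$ is proportional to $\rho$ on the bounded interval where $|T-W|<\ell$. It varies there by a factor of at most $e^2$, so it is $e^{-2}$-regular by (i) and (ii). Let $L$ consist of $W$ and this second label. Then
\begin{equation}\label{eq:two}
\esp\,\var(h|L)\geq e^{-2}\,\esp\,\var(h|W) .
\end{equation}

By density in $L^2$, we may take $h$ bounded, and we regard it as a function of $T$. Let $J=\esp[(h(T+\ell U)-h(T))^2]$. The density of $W$ at $s$ is at most $e^2p(t')$ when $|s-t'|<\ell$. Therefore the joint density of $T$ and a conditionally independent copy given $W$ is at least $p(t)/(4e^2\ell)$ at points $(t,t')$ with $|t-t'|\leq\ell$. It follows that
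\begin{equation}\label{eq:J}
\esp\,\var(h|W)\geq J/(4e^2) .
\end{equation}

Let $\chi(a)=(\ell-|a|)_+/\ell^2$ and $\bar h(t)=\int\chi(a)h(t+a)\,da$. Since $\int\chi=1$ and $\chi\leq1/\ell$, we have $\esp[(h-\bar h)^2]\leq2J$. Since $\int\chi'=0$ and $|\chi'|\leq\ell^{-2}$, we have $\esp[(\bar h')^2]\leq4J/\ell^2$. By (\ref{eq:cheeger}),
$$
\var(h)\leq2\var(\bar h)+2\esp[(h-\bar h)^2]\leq132J/\ell^2 .
$$
Together with (\ref{eq:two}) and (\ref{eq:J}), this proves (iii) with $c=1/(528e^4)$.

\section{Proof of Proposition \ref{prop:slope}}\label{app:slope}
We use the following form of the localization theorem (\cite{fradelizi04}). Let $b$ and $\Theta$ be continuous on a compact convex set. Consider the log-concave probability measures $\nu$ on this set with $\int b\,d\nu\geq0$, and suppose that there is at least one. Then the maximum of $\int\Theta\,d\nu$ is attained either at a point mass where $b\geq0$, or at a measure with log-affine density on a segment and $\int b\,d\nu=0$.

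First let $\bo Z$ be log-concave with compact support. Put
$$
b(\bo z)=\partial_{\bo a}f(\bo x,\bo z)-\esp\,\partial_{\bo a}f(\bo x,\bo Z),\quad
\psi(\bo z)=\partial^2_{\bo a}f(\bo x,\bo z),\quad g(\bo z)=f(\bo x,\bo z)-y .
$$
The Hessian of $f$ is positive semi-definite, so $(b')^2\leq\psi g''$ along every line in the $\bo z$-space. Let $\nu$ have a log-concave density on a segment, with $\esp_\nu b=0$. Lemma \ref{lem:aux} (ii) and (iii), with $d=1$ and a constant label, give
$$
\esp_\nu b_-=\tfrac12\esp_\nu|b|\leq\esp_\nu[\delta_1|b'|]
\leq\big(\esp_\nu\psi\ \esp_\nu[\delta_1^2g'']\big)^{1/2}
\leq2\big(\esp_\nu\psi\ \esp_\nu|g|\big)^{1/2},
$$
where $b_-=\max(-b,0)$. For $\lambda>0$, the function $\Theta=b_--\lambda\psi-|g|/\lambda$ therefore satisfies $\esp_\nu\Theta\leq0$. Also, $\Theta\leq0$ wherever $b\geq0$. By localization, $\esp\,\Theta(\bo Z)\leq0$. Since $\esp|b(\bo Z)|=2\esp\,b_-(\bo Z)$, optimizing over $\lambda$ gives the claim with constant $4$. For a general log-concave $\bo Z$, condition on a ball and let its radius tend to infinity.

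Now let $\bo Z$ satisfy (A1). Given its labels $\bo L$, it is log-concave. By Lemma \ref{lem:aux} (i) and the case just proved,
\begin{align*}
\esp|b(\bo Z)|&\leq\esp|b(\bo Z)-b(\bo Z')|\leq\frac2\gamma\,\esp\big|b(\bo Z)-\esp[b(\bo Z)|\bo L]\big|\\
&\leq\frac8\gamma\,\esp\Big(\esp[\psi(\bo Z)|\bo L]\ \esp[\,|g(\bo Z)|\,|\bo L]\Big)^{1/2} .
\end{align*}
The Cauchy--Schwarz inequality completes the proof.

\section{Proof of Lemma \ref{lem:add}}\label{app:add}
Put $\Lambda=1/(32D)$. For $0<\lambda\leq\Lambda$, let $\Phi=\exp(i\lambda f^c)$ and $\Phi_u=\exp(i\lambda f_u^{fo})$. We write $\|\cdot\|$ for the norm of complex $L^2(F)$ and $\var(\Phi)=\|\Phi-\esp\Phi\|^2$. Let $V=\var(\Phi)=\sum_{v\neq\emptyset}V_v$ be the ANOVA decomposition of this variance.

Let $\Pi_u$ be the orthogonal projection onto the ANOVA components whose index set meets both $u$ and $\sim\! u$. A uniformly random $u$ splits a given set of size at least two with probability at least $1/2$. Hence
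\begin{equation}\label{eq:split}
V\leq\sum_jV_j+2\operatorname{avg}_u\|\Pi_u\Phi\|^2 .
\end{equation}

Set $\epsilon_u=\|\Phi-\Phi_u\Phi_{\sim u}\|^2=2\esp[1-\cos(\lambda I_u)]$. By independence,
$$
\|\Pi_u(\Phi_u\Phi_{\sim u})\|^2=\var(\Phi_u)\,\var(\Phi_{\sim u}) .
$$
The first factor is at most $\|\Phi_u-1\|^2\leq2\lambda D\leq1/16$. For the second,
$$
\var(\Phi_{\sim u})=1-|\esp\Phi_{\sim u}|^2\leq1-|\esp\Phi_u|^2|\esp\Phi_{\sim u}|^2=\var(\Phi_u\Phi_{\sim u})\leq2V+2\epsilon_u .
$$
Thus $\|\Pi_u\Phi\|^2\leq2\epsilon_u+(V+\epsilon_u)/4$, and (\ref{eq:split}) becomes
\begin{equation}\label{eq:V}
V\leq2\sum_jV_j+9\operatorname{avg}_u\epsilon_u .
\end{equation}

We integrate (\ref{eq:V}) against $\lambda^{-2}d\lambda$ on $(0,\Lambda)$. For the last term,
$$
\int_0^\infty\epsilon_u\,\lambda^{-2}d\lambda=\pi\,\esp|I_u| .
$$
For $V_j=\var(\esp[\Phi|X_j])$, compare $\esp[\Phi|X_j]$ with its value at $x_j^0$. The difference has modulus at most $\lambda\alpha_j(X_j)+\min(2,\lambda\beta_j(X_j))$. Since $\int_0^\infty\min(2,\lambda\beta)^2\lambda^{-2}d\lambda=4\beta$, we obtain
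$$
\int_0^\Lambda V_j\,\lambda^{-2}d\lambda\leq2\Lambda\,\esp\,\alpha_j(X_j)^2+8\,\esp\,\beta_j(X_j) .
$$
Finally, $V=\esp[1-\cos(\lambda Y)]$ with $Y=|f(\bo X)-f(\bo X')|$, and $\esp Y\geq D$. We have $1-\cos t\geq t^2/3$ on $[0,1]$, and $y\mapsto y^2/(1+\Lambda y)$ is convex and increasing on $\R_+$. Therefore
$$
\int_0^\Lambda V\lambda^{-2}d\lambda\geq\frac13\,\esp\min(\Lambda Y^2,Y)\geq\frac13\,\esp\frac{\Lambda Y^2}{1+\Lambda Y}\geq\frac13\,\frac{\Lambda D^2}{1+\Lambda D}=\frac D{99} .
$$
The lemma follows from these three estimates.

\section{Proof of Theorem \ref{theo:main}}\label{app:main}
Write $\Sigma_u=\sum_{j\in u}D_j$. We prove the upper bounds in their non-normalized form:
\begin{gather}
D_u\leq C\gamma^{-4}\Sigma_u,\qquad D_u^{tot}\leq C\gamma^{-2}\sqrt{D\Sigma_u},\label{eq:goal}\\
D_j^{tot}\leq D_j+32\gamma^{-2}\sqrt{DD_j} .\label{eq:goal1}
\end{gather}

\paragraph{Step 1: reductions}
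Each of $D,D_u,D_u^{tot}$ is a sum over the components of $f$. By the Cauchy--Schwarz inequality, it suffices to treat $n=1$. Changing the sign if necessary, we take $f$ convex.

On $\mathcal X$, the function $f$ is the supremum of a sequence of affine functions, which are integrable by (A1). Their successive maxima converge to $f$ in $L^1(F)$. A maximum of finitely many affine functions $a_i$ is the uniform limit, as $\tau\downarrow0$, of the smooth convex functions $\tau\log\sum_ie^{a_i/\tau}$. All the quantities in (\ref{eq:goal})-(\ref{eq:goal1}) are continuous in $L^1(F)$, so we may assume that $f$ is smooth and that $D>0$.

The function $g_j(x)=\esp f(x,\bo X_{\sim j})-\esp f(\bo X)$ is then smooth and convex, and $g_j(X_j)=f_j^{fo}$. By Lemma \ref{lem:aux} (iii),
\begin{equation}\label{eq:curv}
\esp[\delta_j^2\,\partial_j^2f(\bo X)]=\esp[\delta_j^2g_j''(X_j)]\leq4D_j .
\end{equation}

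\paragraph{Step 2: interaction of a group with its complement}
We show that
\begin{equation}\label{eq:int}
\esp|I_u|\leq C\gamma^{-2}\sqrt{D\Sigma_u}\, .
\end{equation}
If $u$ or $\sim\! u$ is empty, then $I_u=0$. Otherwise, put $\bo Z=\bo X_{\sim u}$ and let $\esp_{\bo Z}$ denote integration over $\bo Z$ alone. Given $\bo Z$, the variable $I_u$ is centered, so Lemma \ref{lem:aux} (ii) applied to $\bo X_u$ gives
$$
\esp|I_u|\leq\frac{20}\gamma\,\esp\Big(\sum_{j\in u}\delta_j^2(\partial_jI_u)^2\Big)^{1/2}=\frac{20}\gamma\sqrt{\frac\pi2}\ \esp|\partial_{\bo a}I_u| .
$$
Here $\bo a=(\delta_jN_j)_{j\in u}$, where the $N_j$ are standard normal and independent of each other and of all other variables. We have $\partial_{\bo a}I_u=\partial_{\bo a}f-\esp_{\bo Z}\partial_{\bo a}f$, and $\bo Z$ is independent of $(\bo X_u,\bo a)$. Apply Proposition \ref{prop:slope} conditionally on this pair, with $y=\esp f(\bo X)$, and then the Cauchy--Schwarz inequality:
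$$
\esp|\partial_{\bo a}I_u|\leq\frac8\gamma\Big(D\ \esp\sum_{i,j\in u}a_ia_j\,\partial_i\partial_jf(\bo X)\Big)^{1/2} .
$$
The terms with $i\neq j$ have mean zero. By (\ref{eq:curv}), the other terms contribute at most $4\Sigma_u$. This proves (\ref{eq:int}).

For $u=\{j\}$, use the constant $2$ in Lemma \ref{lem:aux} (ii) and take $\bo a=\delta_j$. This gives $\esp|I_j|\leq(2/\gamma)(8/\gamma)\sqrt{4DD_j}$. Since $f_j^{tot}=f_j^{fo}+I_j$, we obtain (\ref{eq:goal1}).

\paragraph{Step 3: changing one input}
Fix $j$, write $\bo Z=\bo X_{\sim j}$, and set
$$
r(x,\bo z)=f(x,\bo z)-\esp f(x,\bo Z),\qquad H(x)=\int_0^x\sqrt{g_j''(t)}\,dt .
$$
We have $H(x)^2\leq|x|\,|g_j'(x)-g_j'(0)|$, so $H(X_j)$ is square integrable. Lemma \ref{lem:aux} (ii) and (\ref{eq:curv}) give $\var(H(X_j))\leq64D_j/\gamma$. Also $\esp|r(X_j,\bo Z)|\leq2D$. By three applications of Markov's inequality, each with exceptional probability at most $1/4$, there is a point $x_j^0$ such that
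$$
\esp|r(x_j^0,\bo Z)|\leq8D,\quad|g_j(x_j^0)|\leq4D_j,\quad\big(H(x_j^0)-\esp H(X_j)\big)^2\leq4\var(H(X_j)) .
$$

The function $R(x)=\esp|r(x,\bo Z)-r(x_j^0,\bo Z)|$ is Lipschitz and vanishes at $x_j^0$. Proposition \ref{prop:slope}, with $y=\esp f(x,\bo Z)$, gives for almost every $x$
$$
|R'(x)|\leq\esp|\partial_xr(x,\bo Z)|\leq\frac8\gamma\sqrt{g_j''(x)\,\big(8D+R(x)\big)} .
$$
Integrating the derivative of $\sqrt{8D+R}$ yields
$$
\sqrt{8D+R(x)}\leq\sqrt{8D}+h(x),\qquad h(x):=\frac4\gamma\,|H(x)-H(x_j^0)| .
$$
Thus $R\leq\sqrt{32D}\,h+h^2$, and $\esp\,h(X_j)^2\leq C\gamma^{-3}D_j$. The hypothesis of Lemma \ref{lem:add} therefore holds with
$$
\alpha_j=\sqrt{32D}\,h,\qquad\beta_j=h^2+|g_j-g_j(x_j^0)| ,
$$
and these functions satisfy
\begin{equation}\label{eq:ab}
\esp\,\alpha_j(X_j)^2\leq C\gamma^{-3}DD_j,\qquad\esp\,\beta_j(X_j)\leq C\gamma^{-3}D_j .
\end{equation}

\paragraph{Step 4: conclusion}
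Let $\Sigma=\sum_{j=1}^dD_j$. Lemma \ref{lem:add}, (\ref{eq:int}) and (\ref{eq:ab}) give
$$
D\leq C\gamma^{-3}\Sigma+C\gamma^{-2}\sqrt{D\Sigma},
$$
and hence $D\leq C\gamma^{-4}\Sigma$. Apply this inequality to $f_u^{fo}$. It is a smooth convex function of $\bo X_u$ whose first-order functionals are the $f_j^{fo}$, $j\in u$. We obtain $D_u\leq C\gamma^{-4}\Sigma_u$. Finally, since $D_u\leq D$,
$$
D_u^{tot}\leq D_u+\esp|I_u|\leq\sqrt{DD_u}+\esp|I_u|\leq C\gamma^{-2}\sqrt{D\Sigma_u} .
$$
This proves (\ref{eq:goal}).

\section{Proof of Theorem \ref{theo:ker}}\label{app:ker}
If $a|y|\leq\phi(y)\leq b|y|$, then $\sqrt{S_u^k}$ and $\sqrt{S^k_{T_u}}$ are within a factor $b/a$ of $s_u$ and $t_u$, and Theorem \ref{theo:main} applies.

Suppose that no such bounds hold. The ratio $\phi(y)/y$ is non-decreasing on $(0,\infty)$. Hence either its limit $a_0$ at $0$ is zero, or it tends to infinity as $y\to\infty$. Fix $A>0$, take $f=Aw_q$ with $w_q$ as in Section \ref{sec:test2}, and let $q\to0$. Put
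$$
\Psi(A)=\iint_{s,t>0,\ s+t<1}\phi\big(A(1-s-t)\big)\,ds\,dt>0 .
$$

On the triangle $\{x_1+x_2<q\}$, both $f^c$ and $f_1^{tot}$ differ from $f$ by $O(q)$, uniformly. This triangle therefore contributes $q^2(\Psi(A)+o(1))$ to both $\esp\phi(f^c)$ and $\esp\phi(f_1^{tot})$. Outside it, $f^c=-Aq^2/6$, which contributes $q^2(a_0A/6+o(1))$ to $\esp\phi(f^c)$. Moreover, $f_1^{fo}=O(q)$ uniformly and $\esp|f_1^{fo}|\leq Aq^2/3$, so $\esp\phi(f_1^{fo})\leq q^2(a_0A/3+o(1))$. Consequently,
$$
\limsup_{q\to0}\sqrt{S_1^k}\leq\frac{a_0A}{3\Psi(A)},\qquad
\liminf_{q\to0}\sqrt{S_{T_1}^k}\geq\frac{\Psi(A)}{\Psi(A)+a_0A/6} .
$$
If $a_0=0$, take $A=1$. In the other case, $\Psi(A)/A\to\infty$ as $A\to\infty$ by monotone convergence, and a diagonal sequence has the required properties.

\section{Proof of Theorem \ref{theo:beh}}\label{app:beh}
If $m$ is convex and non-decreasing, then $m\circ f$ is convex and Theorem \ref{theo:main} applies. Otherwise, since $m\geq0$, at least one of the three cases below occurs.

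\paragraph{Case 1: $m$ has a finite limit $m_\infty$ at $+\infty$}
Choose $y_0$ with $m(y_0)\neq m_\infty$, and let
$$
f_N(\bo x)=y_0+N\big(|x_2-x_1/2-1/4|-1/4\big)_+ .
$$
As $N\to\infty$, the functions $m\circ f_N$ converge boundedly to $m_\infty+(m(y_0)-m_\infty)\indic_E$, where $E=\{x_1/2\leq x_2\leq(x_1+1)/2\}$. We have $P(E|X_1)=1/2$, but $\indic_E$ is not a function of $X_2$ alone. Thus $s_1\to0$, while $t_1$ has a positive limit. The same example applies to the crisp function $m=\indic_{(y_0,\infty)}$.

\paragraph{Construction for the other cases}
We construct $f\in\mathcal C$ such that $m\circ f$ has $s_1=0<t_1$. Suppose that $a_0<b_0$, $m'(a_0)\neq0$ and $\Delta:=m(b_0)-m(a_0)\neq0$. Put $\ell=b_0-a_0$ and
$$
G(a,b)=m(a)+\frac1{2\ell}\int_a^b\big(m(y)-m(a)\big)\,dy .
$$
Its partial derivatives are
$$
G_a=m'(a)\Big(1-\frac{b-a}{2\ell}\Big),\qquad G_b=\frac{m(b)-m(a)}{2\ell} .
$$
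Near $(a_0,b_0)$, the level set of $G$ through this point is a $C^2$ graph $b=\vartheta(a)$. Implicit differentiation gives $\vartheta'(a_0)=-\ell m'(a_0)/\Delta$ and
\begin{equation}\label{eq:theta}
-\frac\Delta\ell\,\vartheta''(a_0)=m''(a_0)+\frac{m'(a_0)}\ell+\frac{2m'(a_0)^2}\Delta+\frac{m'(a_0)^2\,\ell\,m'(b_0)}{\Delta^2} .
\end{equation}

Assume that $\vartheta''(a_0)+2A\vartheta'(a_0)>0$ for some $A\geq0$. For small $\tau>0$, the functions
$$
a(x)=a_0+\tau x+A\tau^2x^2,\qquad b(x)=\vartheta(a(x))
$$
are then convex on $(0,1)$ and satisfy $0<b-a<3\ell/2$. The model
$$
f(x_1,x_2)=\max\{a(x_1),\ b(x_1)-2\ell x_2\}
$$
belongs to $\mathcal C$, and $\esp[m(f(\bo X))|X_1]=G(a(X_1),b(X_1))$ is constant. For $x_2>3/4$, we have $m(f(\bo x))=m(a(x_1))$, which is not constant. Hence $s_1=0<t_1$. It remains to choose $a_0$, $b_0$ and $A$.

\paragraph{Case 2: $m$ is not monotone}
There are $y_1<b_0$ with $m'(y_1)m'(b_0)<0$. Suppose that $m'(y_1)>0$; the other case is symmetric. The maximum of $m$ on $[y_1,b_0]$ exceeds both end values. By the mean value theorem, there is $a_0$ to the left of a maximizer with $m'(a_0)>0$ and $m(a_0)>m(b_0)$. Then $\vartheta'(a_0)>0$, and any large $A$ works.

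\paragraph{Case 3: $m$ is non-decreasing, unbounded and not convex}
Choose $a_0$ with $m''(a_0)<0$. Since $m'\geq0$ everywhere, this forces $m'(a_0)>0$. As $b_0\to\infty$, both $\ell$ and $\Delta$ tend to infinity. Moreover,
$$
\int_{a_0+1}^\infty\frac{m'(b)}{(m(b)-m(a_0))^2}\,db<\infty ,
$$
so $\ell\,m'(b_0)/\Delta^2\to0$ along some sequence $b_0\to\infty$. The right side of (\ref{eq:theta}) is therefore negative for a suitable $b_0$. Then $\vartheta''(a_0)>0$, and $A=0$ works.

\section{Proof of Theorem \ref{theo:est}}\label{app:est}
We may take $f$ convex. Let $Q_j(x)=\esp[f^c\,\indic\{X_j\leq x\}]$. An increment of $Q_j$ is the integral of the centered function $f_j^{fo}$ over an interval, so its modulus is at most $D_j/2$. Equality holds for the set $\{f_j^{fo}<0\}$, which is an interval by convexity. Hence
$$
D_j=2\big(\sup Q_j-\inf Q_j\big) .
$$

Consider one block, and put $W_i=Y_i-\esp Y_i$. Replacing $\bar Y$ by $\esp Y_i$ changes $\widehat Q_j$ by at most $|\bar Y-\esp Y_i|$, whose mean is at most $\sigma/\sqrt M$. Symmetrization with independent random signs $\xi_i$ gives
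$$
\esp\sup_x|\widehat Q_j(x)-Q_j(x)|\leq\frac\sigma{\sqrt M}+\frac2M\,\esp\sup_x\Big|\sum_i\xi_iW_i\indic\{X_{i,j}\leq x\}\Big|\leq\frac{5\sigma}{\sqrt M} .
$$
For the last step, we condition on the sample, sort it by $X_{i,j}$ and apply Doob's $L^2$ inequality to the partial sums. The block estimator of $D_j$ thus has mean absolute error at most $20\sigma/\sqrt M$. That of $D$ has mean absolute error at most $2\sigma/\sqrt M$.

By Markov's inequality, each block error exceeds $80\sigma/\sqrt M$ with probability at most $1/4$. By Hoeffding's inequality, each median does so with probability at most $e^{-B/8}$. A union bound proves (i).

Under the conditions of (ii), all these errors are at most $\eta D/4$, so $3D/4\leq\widehat D\leq5D/4$. By (\ref{eq:single}) and $s_j\leq1$, we have $t_j\leq33\gamma^{-2}\sqrt{s_j}$. If $t_j\geq\varepsilon$, then $s_j\geq\eta$ and $\widehat D_j\geq3\eta D/4\geq\eta\widehat D/2$. Conversely, $\widehat D_j\geq\eta\widehat D/2$ implies $D_j\geq3\eta D/8-\eta D/4$, so $t_j\geq s_j\geq\eta/8$.

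\end{appendices}

\end{document}
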